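# Multiple Changepoint Detection with Almost Correct Prior Information: A Cube-Root Law for the Bayesian MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian minimum description length (BMDL) of Li, Lund, and Hewaarachchi favors changepoints that are documented in metadata or shared by two series. This paper asks whether it can still recognize an exception when these expectations are almost always right. Consider $N$ observations with autoregressive errors, about $M$ well-spaced changepoints, and $k\ge1$ rare exceptions, which are false metadata entries or shifts in one series only. All exceptions are recognized with probability tending to one if and only if $M^3=o\{N\log(1+k)\}$. Thus one wrong entry can make the BMDL inconsistent where discarding the metadata would leave it consistent. The failure is discontinuous: no exception is recognized below an explicit critical value of $k\sqrt{N/M^3}$, while in homogeneous designs 89.4% are recognized just above it. A simple change of prior restores consistency.

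## 1 Introduction

Changepoints are times at which a record moves from one regime to another. In temperature series they often come from station moves and instrument changes, and something is known about them in advance. Times listed in the station's history, the metadata, are likely changepoints. A shift in the maximum temperatures (Tmax) also tends to be concurrent with one in the minimum temperatures (Tmin).

Li, Lund, and Hewaarachchi (2015), henceforth LLH, build both kinds of knowledge into the BMDL, extending Li and Lund (2015). Their Beta-Binomial and Dirichlet-Multinomial priors let the data determine the share of documented times that are real and the share of changes that are concurrent. Related priors appear in Dobigeon et al. (2007) and Fan and Mackey (2017).

Every changepoint in every bivariate fit that LLH report for Tuscaloosa, Alabama, is concurrent. This includes all twelve in their target minus reference series, several of which they trace to anomalous Tmin values. The goal of this paper is to determine when such unanimity is forced by the criterion.

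A rough calculation suggests the answer. Splitting a regime needlessly costs about $\frac12\log(N/M)$. Admitting a first exception among $M$ conforming changes costs about $\log M$. These balance at $M\asymp N^{1/3}$. Moreover, each admitted exception makes the next one cheaper, so exceptions should be recognized in bulk or not at all. Both statements are proved here in sharp form. The results concern the BMDL as LLH define it, with unknown seasonal means and with autoregressive parameters re-estimated under each configuration. The search has no minimum regime length.

Consistency with a bounded number of changes is known for BIC (Yao 1988), MDL (Davis et al. 2006; Davis and Yau 2013), and several Bayesian criteria (Du et al. 2016; Guha and Datta 2021). Chakar et al. (2017) allow AR(1) errors. Zheng et al. (2019) and Verzelen et al. (2023) give refined results for penalized least squares with independent errors. None of these criteria learns the share of documented or concurrent changes. LLH's own theorem is univariate, keeps the number of changes fixed, and searches only over regimes of length proportional to $N$.

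The closest precedents for the mechanism are in variable selection. George and Foster (2000) observed that an adaptive penalty can have a second optimum at the saturated model. Scott and Berger (2010) showed that empirical Bayes inclusion probabilities can degenerate. It is also known that the square-root penalty supplied by a Bayes factor can be too weak in growing model spaces (Johnson and Rossell 2012; Womack and Taylor-Rodriguez 2026). On the positive side, Rognon-Vael et al. (2025) prove that block-specific penalties built from external information can improve selection. To our knowledge, the exact threshold and the limit law for the jump obtained here are new, as is the consistency theory for the bivariate BMDL.

Section 2 reviews the BMDL, and Section 3 states the results. Section 4 relates them to LLH's numerical findings, and Section 5 closes with comments. Proofs are in the Appendix.

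## 2 A Brief Review of the BMDL

Observations in $\mathbb R^q$, with $q\in\{1,2\}$, obey
$$X_t=s^0_{v(t)}+\mu^0_t+\epsilon_t,\qquad \epsilon_t=\sum_{j=1}^p\Phi^0_j\epsilon_{t-j}+Z_t,\qquad 1\le t\le N.\tag{1}$$
Here $v(t)\in\{1,\dots,T\}$ is the season, and $\mu^0_t$ is piecewise constant with $\mu_1^0=0$. The errors are stationary and causal, the $Z_t$ are iid $\mathrm N(0,\Sigma^0)$ with $\Sigma^0$ positive definite, and $p\ge1$ is known. Write $\theta=(\Phi_1,\dots,\Phi_p,\Sigma)$ and $\sigma_i^2=\Sigma_{ii}$.

A configuration $\eta$ gives each time $t>p$ a *label* $\eta_t\subset\{1,\dots,q\}$, listing the components that start a new regime at $t$. The label $\{1,\dots,q\}$ is called *full*. The number of times with nonempty labels is $|\eta|$, and the true configuration is $\eta^0$.

### 2.1 Prior specifications

For $q=1$, suppose that $\eta$ flags $m^{(1)}$ of the $N^{(1)}$ undocumented times and $m^{(2)}$ of the $N^{(2)}$ documented times. Its code length is
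$$\mathcal L(\eta)=\text{const}-\sum_{j=1}^2\log\{\Gamma(a+m^{(j)})\,\Gamma(b^{(j)}+N^{(j)}-m^{(j)})\}.\tag{2}$$
For $q=2$ without metadata, let $m_1,\dots,m_4$ count the labels $\{1,2\},\{1\},\{2\},\emptyset$. Then
$$\mathcal L(\eta)=\text{const}-\sum_{j=1}^4\log\Gamma(\alpha_j+m_j).\tag{3}$$
The constants are chosen so that the empty configuration has code length zero.

The first regime of each component has mean zero. The other regime means form a vector $\mu$ with prior $\mathrm N(0,\Omega)$, where $\Omega$ is diagonal with entries $\nu\sigma_i^2$ for component $i$. All hyper-parameters are fixed and positive.

### 2.2 The BMDL expression

For an $\mathbb R^q$-valued sequence $g$, let $\|g\|$ be its Euclidean norm and put
$$\|g\|_\theta^2=g'W_\theta g=\sum_{t=p+1}^N\Big|\Sigma^{-1/2}\Big(g_t-\sum_{j=1}^p\Phi_jg_{t-j}\Big)\Big|^2.$$
With $\mathbf A$ and $\mathbf D$ the seasonal and regime indicator matrices, define
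$$S(\eta,\theta)=\frac{N-p}2\log|\Sigma|+\frac12\min_{s,\mu}\big\{\|X-\mathbf As-\mathbf D\mu\|_\theta^2+\mu'\Omega^{-1}\mu\big\}+d_\theta(\eta)+\mathcal L(\eta),\tag{4}$$
where $d_\theta(\eta)=\frac12\log|\Omega|+\frac12\log|\mathbf D'W_\theta\mathbf D+\Omega^{-1}|$.

Up to a constant, $\mathrm{BMDL}(\eta)=S(\eta,\hat\theta_\eta)$, with $\hat\theta_\eta$ defined as follows.

- For $q=1$, the coefficients are Yule-Walker estimates from the ordinary least squares residuals under $\eta$, and $\sigma^2$ then minimizes (4).
- For $q=2$, all of $\theta$ is estimated by Yule-Walker from generalized least squares residuals. The weight is the inverse $2\times2$ covariance matrix of the ordinary residuals.

Fix any $\bar m$ with $\sqrt N\le\bar m=o(N)$. The estimator studied is
$$\hat\eta\in\arg\min_{|\eta|\le\bar m}\mathrm{BMDL}(\eta).\tag{5}$$

## 3 Asymptotic Properties of the BMDL

### 3.1 Almost correct prior information

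Call a time a *site* if it is documented or is a true changepoint. Denote the sites by $u_1<\dots<u_M$, and set $u_0=1$, $u_{M+1}=N+1$, and $L=N/M$. A site is *ordinary* if its true label is full, and is an *exception* otherwise. Two scenarios are treated together, with fixed constants $C_0>1$ and $0<\gamma<1/2$.

**Scenario U.** Here $q=1$, and the exceptions are false metadata entries. Put $K=N^{(2)}$, and assume that $K\ge M/C_0$ or that there is no metadata. Undocumented changepoints are allowed.

**Scenario B.** Here $q=2$ and there is no metadata. Exceptions are of two types, according to which component shifts. Put $K=M$.

The following conditions are assumed throughout.

- **(A1)** $M\to\infty$, $M\le N^{1/2-\gamma}$, and $L/C_0\le u_{l+1}-u_l\le C_0L$ for $0\le l\le M$.
- **(A2)** $|\mu_t^0|\le C_0$, every nonzero shift of a component has size at least $1/C_0$, and $|\sum_{l=1}^M\mu^0_{u_l}|\le C_0\sqrt M$.
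- **(A3)** There are $o(\sqrt M)$ exceptions, no two are consecutive sites, and $u_1$ and $u_M$ are ordinary.

The last part of (A2) says that the regime means are centered at zero, as their prior supposes. The first theorem shows that only the exceptions can cause trouble.

**Theorem 1 (Recovery of the changepoints).** *There is a constant $C$ such that the following holds with probability tending to one. Each site $u_l$ has a time $\hat u_l$ with*
$$|\hat u_l-u_l|\le C\log N,\qquad \hat\eta_{\hat u_l}\supset\eta^0_{u_l},$$
*and $\hat u_l=u_l$ if $u_l$ is documented. All other labels of $\hat\eta$ are empty.*

In particular, the number and labels of the changepoints are estimated consistently when there are no exceptions. This covers Scenario U with the metadata discarded, since the false entries then cease to be sites. It also covers separate analyses of the two series in Scenario B when the $\Phi_j^0$ are diagonal.

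### 3.2 The cube-root law

By Theorem 1, an exception receives either its true label or the full label. In the first case it is *recognized*. Fix a type of exception. Suppose that there are $k\ge1$ of this type, of which $\hat k$ are recognized, and set
$$\Lambda=\frac{k\sqrt L}{K}\asymp k\sqrt{\frac N{M^3}}.\tag{6}$$

**Theorem 2 (Cube-root law).**

1. *There is a constant $c_0>0$ such that $P(\hat k=0)\to1$ if $\Lambda\le c_0$ for all large $N$.*
2. *If $\Lambda\to\infty$, then $\hat k/k\to1$ in probability.*
3. *$P(\hat k=k)\to1$ if and only if $M^3=o\{N\log(1+k)\}$.*

For example, let $N^{1/3}\ll M\le N^{1/2-\gamma}$. Suppose that the metadata lists every changepoint exactly and has one additional entry. With probability tending to one, the BMDL declares that entry a changepoint. It finds the correct number of changepoints if the metadata is thrown away.

### 3.3 A discontinuous transition

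Let $\Pi=I-\sum_j\Phi^0_j$, and let $\Xi=\Pi^{-1}\Sigma^0(\Pi')^{-1}$ be the long-run covariance. At an exception $u_l$, let $i$ be the component that does not shift, and define
$$V_l=\Xi_{ii}\Big(\frac1{u_l-u_{l-1}}+\frac1{u_{l+1}-u_l}\Big),\qquad h_l=\frac12\log\frac{\nu\Sigma^0_{ii}}{LV_l}+\frac{(\mu^0_{u_l,i})^2}{2\nu\Sigma^0_{ii}}.\tag{7}$$
The $h_l$ are bounded. Section A.4 shows that the log Bayes factor for the true label is asymptotically $\frac12\log L+h_l-\zeta_l^2/2$, where the $\zeta_l$ are independent standard normal variables.

**Theorem 3 (Critical value and jump).** *Suppose that $k\to\infty$, that $\Lambda\to\lambda\in(0,\infty)$, and that the empirical distribution of the $k$ values $h_l$ converges to the law of a variable $h$. Let $Y=h-\zeta^2/2$, with $\zeta$ standard normal and independent of $h$, and define*
$$\lambda_c^{-1}=\sup_{y\in\mathbb R}\,e^y\,E(Y-y)_+.\tag{8}$$

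1. *If $\lambda<\lambda_c$, then $P(\hat k=0)\to1$.*
2. *If $\lambda>\lambda_c$, then the distance from $\hat k/k$ to the set*
$$\{P(Y>y):\ y\text{ maximizes }E(Y-y)_+-e^{-y}/\lambda\}$$
*tends to zero in probability. Every element of this set is at least $P(Y>\operatorname{ess\,sup}h-1)$, which is positive and does not depend on $\lambda$.*
3. *Suppose that $h$ is constant. Write $x(z)=P(|\zeta|\le z)$, let $\varphi$ be the standard normal density, and let $z_c\approx1.615$ be the positive root of $(3-z^2)x(z)=2z\varphi(z)$. Then*
$$\lambda_ce^h=e^{z_c^2/2}/x(z_c)\approx4.12.$$
*For $\lambda>\lambda_c$, $\hat k/k\to x(z_\lambda)$ in probability, where $z_\lambda$ is the larger positive root of $\lambda e^hx(z)=e^{z^2/2}$. As $\lambda\downarrow\lambda_c$, this limit tends to $x(z_c)\approx0.894$.*

In the homogeneous case, the error rate among exceptions therefore falls from 100% to 10.6% at a single point. The size of this jump does not depend on the hyper-parameters, the autocorrelation, or the shift sizes.

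### 3.4 A consistent modification

The difficulty comes from learning a share that is close to one. A *fixed-share prior* avoids this.

- In Scenario U, keep the Beta-Binomial prior on undocumented times. Flag documented times independently with a fixed probability in $(0,1)$.
- In Scenario B, put a Beta-Binomial prior on the set of changepoint times. Draw their labels independently with fixed positive probabilities, such as $(3/7,2/7,2/7)$.

**Theorem 4 (Fixed shares).** *Under a fixed-share prior, Theorem 1 remains true, and all exceptions are recognized with probability tending to one.*

## 4 The Published Simulations and the Tuscaloosa Data

The calculations in this section combine the leading-order Bayes factor with exact prior odds. They are illustrations only, since the designs involved do not satisfy (A1)–(A3). LLH's defaults are $\nu=5$ and $(\alpha_1,\alpha_2,\alpha_3)=(3/7,2/7,2/7)$.

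In LLH's bivariate simulation, only Tmax shifts at time 450. The adjacent gaps are 75 and 151, and $\Xi_{22}\approx22$. The Bayes factor for the true label is then about $10.1e^{-\zeta^2/2}$. The prior odds against that label are 8.5 without metadata and 5 with it.

This predicts that the shift is called concurrent with probabilities 0.55 and 0.23, respectively. At their strongest signal, LLH's detection percentages at time 450 for Tmin and Tmax have ratios $32.1/55.6=0.58$ and $16.2/55.9=0.29$.

The Tuscaloosa record has $N=1368$. Take white noise and seven evenly spaced changes. Suppose that six are concurrent, and that at the seventh one component stays at level zero. The Bayes factor for the true label is at most about $\sqrt{5\cdot171/2}=20.7$, while the prior odds against it are 22.5. The threshold is thus within reach of a century of monthly data. For false metadata entries, the large default $b^{(2)}=47$ postpones it considerably.

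## 5 Discussion

This paper showed that the BMDL can report unanimity whether or not rare exceptions exist. The shifts that it wrongly adds are small, so the harm is mainly to attribution. A fit in which all changes are concurrent need not be evidence that they are.

The results concern the minimizer (5), and not the output of a stochastic search or marginal posterior probabilities. Searches over configurations with order $N$ changepoints are not covered. The cases $M\gtrsim\sqrt N$ and $\lambda=\lambda_c$ also remain open.

---

## Appendix A: Theoretical Results and Proofs

Section A.1 collects basic bounds, and Section A.2 removes the estimated nuisance parameters. Section A.3 proves Theorem 1. Section A.4 reduces the BMDL to a function of the recognized exceptions, and Section A.5 proves the other theorems. The weighted union bounds follow Birgé and Massart (2001). Comparing a minimizer with its local modifications is also a standard device; see Verzelen et al. (2023).

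Throughout, $N$ is large, and $c,C$ are positive constants that may change between lines. A subscript 0 on a norm, inner product, $d$, or $Q$ means $\theta=\theta^0$. By (A1), $\log L\asymp\log N$ and $L\ge\sqrt N$, and $M\log^jN=o(\sqrt N)$ for every fixed $j$.

### A.1 Bounds on the noise and the penalties

Let $J(g)=\frac12\|g\|_0^2-\langle\epsilon,g\rangle_0$. For a linear space $U$, let $\chi(U)=-\min_{g\in U}J(g)$. The variable $\langle\epsilon,g\rangle_0$ is centered normal with variance $\|g\|_0^2$. Hence $2\chi(U)$ is chi-squared with at most $\dim U$ degrees of freedom, and
$$P\{(1-\delta)\chi(U)>y\}\le\delta^{-(\dim U)/2}e^{-y},\qquad0<\delta<1.\tag{9}$$

**Lemma 1.** *With probability tending to one, the following hold.*

*(i) $\max_t|\epsilon_t|^2\le C\log N$, and the sample autocovariances of $\epsilon$ up to lag $p$ have error $O(\sqrt{\log N/N})$. Also, $|\langle\epsilon,x1_I\rangle_0|\le C|x|\sqrt{|I|\log N}$ for all intervals $I$ and $x\in\mathbb R^q$.*

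*(ii) Cut any interval into $r$ pieces, and let $\mathcal H$ be the sum of the logarithms of their lengths. Let $U$ be spanned by the $T$-periodic sequences and the sequences $x1_I$ with $I$ a piece. Then*
$$\chi(U)\le\tfrac98\mathcal H+C(r+\log N),\qquad\Big|\sum_{t>p}\epsilon_{t-j}\,g_{t-j'}'\Big|\le C\|g\|\sqrt{\mathcal H+r+\log N}$$
*for all $g\in U$ and $0\le j,j'\le p$.*

*Proof.* Part (i) follows from Gaussian tail bounds and the $\sqrt N$-consistency of sample autocovariances.

For (ii), note that $\dim U\le q(r+T)$. Apply (9) with $\delta=1/10$ and $y=\frac{81}{80}\mathcal H+C'r+2\log N$. Summing over the starting point, $r$, and the lengths bounds the failure probability by
$$\frac CN\sum_{r\ge1}\Big(10e^{-C'}\sum_{\ell\ge1}\ell^{-81/80}\Big)^r,$$
which tends to zero for large $C'$.

Each entry of the second expression is a Gaussian linear functional of $g$. Its variance is at most $C\|g\|^2$, because $\epsilon$ has a bounded spectral density. Its squared norm on $U$ is therefore stochastically at most $C\chi^2_{\dim U}$, and the same union bound applies. ∎

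From now on we work on this event. Order terms are uniform over the configurations concerned.

**Lemma 2.** *The code lengths (2) and (3), and their fixed-share versions, have the following properties.*

*(a) If $m=|\eta|\le\bar m$, then $\mathcal L(\eta)\ge m\log(N/m)-Cm-CM\log N$. Changing one label changes $\mathcal L$ by $O(\log N)$.*

*(b) If $|\eta|=O(M)$ and $m^{(1)}$ changepoints are undocumented, then $\mathcal L(\eta)=m^{(1)}\log L+O(M)$. Deleting one of these lowers $\mathcal L$ by at least $\log L-C$.*

*(c) Let $|\eta|=O(M)$. In Scenario U, if at least $K/2$ documented times are flagged, then flagging another raises $\mathcal L$ by at most $C$. In Scenario B, if at least $K/2$ labels are full, then making a nonempty label full raises $\mathcal L$ by at most $C$.*

*Proof.* Move one time from a category with hyper-parameter $\alpha$ and count $n$ to one with hyper-parameter $\alpha'$ and count $n'$. This changes (2) or (3) by $\log\{(\alpha+n-1)/(\alpha'+n')\}$, which gives all the one-step claims. The other claims follow from Stirling's formula, with the documented times contributing $O(M)$. Under fixed shares, each documented flag or choice of nonempty label has bounded cost, and the same argument applies. ∎

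Let $\Theta$ be a compact set of causal parameters with positive definite $\Sigma$, containing $\theta^0$. The inverse autoregressive filters decay geometrically, uniformly over $\Theta$. Hence
$$c\|g\|_\theta^2\le\|g\|^2\le C\Big(\|g\|_\theta^2+\sum_{t\le p}|g_t|^2\Big),\qquad\theta\in\Theta.\tag{10}$$
Let $d^*(\eta)$ be half the sum of the log lengths of all regimes, omitting the first regime of each component.

**Lemma 3.** *For $\theta\in\Theta$, changing one label changes $d_\theta-d^*$ by at most $C$. Moreover, $|d_\theta(\eta)-d_0(\eta)|\le C|\eta|\,|\theta-\theta^0|$.*

*Proof.* The columns of $\mathbf D$ vanish for $t\le p$. By (10), $\mathbf G=\mathbf D'W_\theta\mathbf D+\Omega^{-1}$ lies between two constant multiples of $\mathbf D'\mathbf D$, the diagonal matrix of regime lengths. Its change between $\theta^0$ and $\theta$ lies between $\pm C|\theta-\theta^0|\mathbf D'\mathbf D$. This gives the second claim.

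Now split a regime other than the first into lengths $\ell$ and $\ell'$. Take the old levels and the new jump as coordinates, a change of variables with determinant one. At zero jump, the new quadratic form is $\mathbf G$ plus a second copy of one diagonal entry of $\Omega^{-1}$. Its determinant lies between $|\mathbf G|$ and $2|\mathbf G|$.

The remaining Schur complement is the minimum of the form at unit jump, which is of exact order $\ell\ell'/(\ell+\ell')$. If a first regime is split, it is of exact order $\ell'$, the length of the later piece. Both match the change in $d^*$. ∎

### A.2 Asymptotic behavior of the plug-in estimators

For $m=|\eta|\le\bar m$, put $\varrho=m\log(N/m)+M\log N$, which is $o(N)$. Cut $\{1,\dots,N\}$ at the sites and at the changepoints of $\eta$. By concavity of the logarithm, the quantities in Lemma 1 satisfy
$$\mathcal H\le\varrho+\log N,\qquad r+\log N=o(\varrho).$$

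A fit $(s,\mu)$ has error $g=\mathbf A(s-s^0)+\mathbf D\mu-\mu^0\in U$. Define
$$\mathcal E=\|g\|^2+|\mu|^2,\qquad Q_\theta=\tfrac12\|g\|_\theta^2-\langle\epsilon,g\rangle_\theta+\tfrac12\mu'\Omega^{-1}\mu.$$
Then $S(\eta,\theta)=S_\epsilon(\theta)+\min Q_\theta+d_\theta+\mathcal L$, where $S_\epsilon(\theta)=\frac{N-p}2\log|\Sigma|+\frac12\|\epsilon\|_\theta^2$.

The triangle inequality gives $|s-s^0|^2\le C(\|g\|^2/N+|\mu|^2+1)$. This controls $g_1,\dots,g_p$, so (10) yields $\mathcal E\le C(\|g\|_\theta^2+|\mu|^2+1)$. With Lemma 1(ii), it follows that, on $\Theta$,
$$c\mathcal E-C\varrho\le Q_\theta\le C(\mathcal E+\varrho),\qquad|Q_\theta-Q_0|\le C|\theta-\theta^0|(\mathcal E+\varrho).\tag{11}$$

Call $\eta$ *tame* if $|\eta|=O(M)$ and some fit has $\mathcal E=O(M\log N)$, with any fixed implied constants. By (11), the minimizer of each $Q_\theta$ then has $\mathcal E=O(M\log N)$ too. The true configuration is tame. Let $\theta^*$ minimize $S_\epsilon$.

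**Lemma 4.** *All $\hat\theta_\eta$ with $|\eta|\le\bar m$ lie in one such compact set $\Theta$. For tame $\eta$,*
$$\mathrm{BMDL}(\eta)=S_\epsilon(\theta^*)+\min Q_0+d_0(\eta)+\mathcal L(\eta)+o(1).\tag{12}$$

*Proof.* As in LLH, write the ordinary residuals as $\epsilon-g$. Their norm is at most $\|\epsilon+\mu^0\|$, so $\|g\|=O(\sqrt N)$.

Consider their block Toeplitz matrix of sample autocovariances up to lag $p$. By Lemma 1, it equals the matrix for $\epsilon$, plus the nonnegative definite matrix for $g$, plus $o(1)$. Its eigenvalues therefore lie in $[c,C]$. In particular, the generalized least squares weights have bounded condition number, so the same argument applies to those residuals.

The Yule-Walker solution for a positive definite block Toeplitz matrix is causal and has positive definite innovation covariance (Whittle 1963). It is continuous in that matrix, which gives compactness. For $q=1$,
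$$(N-p)\hat\sigma^2=\|\epsilon\|^2_{(\hat\Phi,1)}+2\min Q_{(\hat\Phi,1)}.$$
This lies in $[cN,CN]$ by Lemma 1(i) and (11).

If $\eta$ is tame, compare the least squares fit with a fit having $\mathcal E=O(M\log N)$. Lemma 1 gives $\|g\|^2=O(M\log N)$. The residual autocovariances then differ from those of $\epsilon$ by $O(M\log N/N)$. The normal equations for $\theta^*$ use the latter up to end terms of order $\log N/N$. With the preceding display when $q=1$, this shows that
$$\hat\theta_\eta-\theta^*=O(M\log N/N),\qquad\theta^*-\theta^0=O(\sqrt{\log N/N}).$$

The Hessian of $S_\epsilon$ is $O(N)$, so $S_\epsilon(\hat\theta_\eta)-S_\epsilon(\theta^*)=O(M^2\log^2N/N)=o(1)$. By (11) and Lemma 3, replacing $\hat\theta_\eta$ by $\theta^0$ in the other terms costs $O(M\log^{3/2}N/\sqrt N)=o(1)$. ∎

Let $\mathcal V_\eta$ be the space of sequences $f$ that are constant on the regimes of $\eta$, with the first level of each component also free. Define
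$$R(\eta,f)=\sum_t\sum_{i\in\eta_t}\frac{(f_{t,i}-f_{1,i})^2}{2\nu\Sigma^0_{ii}},\qquad F(\eta,f)=J(f-\mu^0)+R(\eta,f)+d_0(\eta)+\mathcal L(\eta).$$
Write $F(\eta)=\min_{f\in\mathcal V_\eta}F(\eta,f)$, and let $\hat f$ attain $F(\hat\eta)$.

**Proposition 1.** *One has $|\hat\eta|=O(M)$ and $\|\hat f-\mu^0\|^2+R(\hat\eta,\hat f)=O(M\log N)$. Moreover,*
$$F(\hat\eta,\hat f)\le F(\eta,f)+o(1)\qquad\text{for all }|\eta|\le|\hat\eta|+M\text{ and }f\in\mathcal V_\eta.\tag{13}$$

*Proof.* We first show that $\hat\eta$ is tame. Write $\hat\theta=\hat\theta_{\hat\eta}$. Comparison with $\eta^0$ gives
$$\{S_\epsilon(\hat\theta)-S_\epsilon(\theta^*)\}+\min Q_{\hat\theta}+d_{\hat\theta}(\hat\eta)+\mathcal L(\hat\eta)\le CM\log N.$$
The first and third terms are nonnegative. By (11) and Lemma 2(a), the first term is $o(N)$, and the minimizing fit has $\mathcal E=O(\varrho)$. Now $S_\epsilon/N$ converges uniformly on $\Theta$ to a continuous function whose unique minimizer is $\theta^0$. Hence $\hat\theta\to\theta^0$.

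Then (11) and Lemmas 1 and 3 give
$$\min Q_{\hat\theta}\ge-\tfrac98\mathcal H-o(\varrho),\qquad d_{\hat\theta}(\hat\eta)\ge\tfrac12\mathcal H-o(\varrho)-CM\log N.$$
The second bound holds because a regime is at least as long as the piece with which it begins. Adding Lemma 2(a) yields $\{3/8-o(1)\}\varrho\le CM\log N$. So $\varrho=O(M\log N)$, which forces $|\hat\eta|=O(M)$, and $\hat\eta$ is tame.

Next we remove the seasonal contrasts. For tame $\eta$, write $g=g_0+g_s$. Here $g_0=f-\mu^0$ with $f\in\mathcal V_\eta$, and $g_s$ is periodic with zero sum over a period. Then
$$Q_0=J(g_0)+R(\eta,f)+J(g_s)+\langle g_0,g_s\rangle_0.$$

Put $\omega=\max_t|g_{s,t}|$. By (10) and Lemma 1, $\|g_s\|_0^2\ge cN\omega^2$ and $|\langle\epsilon,g_s\rangle_0|\le C\omega\sqrt{N\log N}$. Partial sums of $g_s$ are $O(\omega)$, and $g_0$ has $O(M)$ constant pieces. Hence $|\langle g_0,g_s\rangle_0|\le C\omega\sqrt M\|g_0\|$. Minimizing the last two terms of $Q_0$ over $g_s$ therefore gives
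$$\min_{g_s}J(g_s)+O\big(\|g_0\|\sqrt{M\log N/N}+M\|g_0\|^2/N\big).$$

By (11), the minimizers of both $Q_0$ and $F(\eta,\cdot)$ have $\mathcal E=O(M\log N)$, and there this error is $o(1)$. This proves the bound on $\hat f$. With (12), it also shows that $\mathrm{BMDL}(\eta)-F(\eta)$ is constant over tame $\eta$, up to $o(1)$.

Finally, any $\eta$ in (13) with $F(\eta)\le F(\hat\eta)$ is tame by (11), and it is admissible in (5). This proves (13). ∎

### A.3 Proof of Theorem 1

Write $g=\hat f-\mu^0$, and let $m_I$ count the changepoints of $\hat\eta$ in $I$.

**Lemma 5.** *Every interval $I$ of length at most $L$ has $\|g1_I\|^2+m_I\log N\le C\log N$.*

*Proof.* If some component had no estimated change within $L/(3C_0)$ of an ordinary site, then $\|g\|^2\ge cL$, contrary to Proposition 1. So each component has at least $M/2$ regimes. Evaluate $\hat f_1=\mu_t^0+g_t-(\hat f_t-\hat f_1)$ at the start of each regime and sum squares. This gives $|\hat f_1|^2\le C\log N$.

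Let $\mathcal M$ be the maximum of the quantity in the lemma. Extend a maximizing interval by at most $L$ on each side, and discard the times $1,\dots,p$, to obtain an interval $I$. Let $\omega^2$ be the sum of $|g_t|^2$ over times outside $I$ but within $p$ of it. By averaging, the ends can be chosen so that
$$\omega^2\le C(\mathcal M/L+\log N).$$
Near an end of the record, extend to $p+1$ or to $N$ instead.

Modify $(\hat\eta,\hat f)$ as follows. Delete the changepoints in $I$. Put full labels at its sites, at its first time, and at the time following it, if there is one. Set $f=\mu^0$ on $I$ and leave it unchanged elsewhere. This adds $O(1)$ changepoints and preserves $\hat f_1$.

Let $\mathcal H$ refer to $I$ cut at its sites and old changepoints. Apart from errors $O(m_I+\log N)$, the four terms of $F$ decrease by at least
$$J:\ c\|g1_I\|^2-C\omega\|g1_I\|-\tfrac54\mathcal H,\qquad R:\ -C\omega^2,\qquad d_0:\ \tfrac12\mathcal H,\qquad\mathcal L:\ m_I\log L.$$
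The first bound uses $J(g1_I)\ge\frac1{20}\|g1_I\|_0^2-\frac{10}9\chi(U)$, Lemma 1, and (10), together with the fact that the inner product only links times at most $p$ apart. The second holds because each new regime costs $O(\omega^2+\log N)$. The last two follow from Lemmas 3 and 2.

Since $\mathcal H\le m_I\log(3L)+C\log N$, (13) gives
$$\|g1_I\|^2+m_I\log N\le C(\omega^2+\log N).$$
Thus $\mathcal M\le C(\mathcal M/L+\log N)$, which proves the lemma. ∎

Divide time into $M$ *blocks* by assigning each time to its nearest site. Lemma 5 has three consequences, for some $w=O(\log N)$.

- **(F1)** If a component shifts at $u_l$, then $\hat\eta$ changes that component within $w$ of $u_l$.
- **(F2)** If a component of $g$ is constant on an interval of length $\ell=O(L)$, its value there is $O(\sqrt{\log N/\ell})$.
- **(F3)** Each block has $O(1)$ estimated changepoints.

For a documented site, set $\hat u_l=u_l$. For any other site, choose an estimated changepoint $\hat u_l$ as in (F1). Call the remaining undocumented changepoints of $\hat\eta$ *extra*. By (F1), Theorem 1 follows if there are no extra changepoints.

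An *anchor* is an ordinary site whose block has no extra changepoint. Its block contains only the changepoint $\hat u_l$, with the full label. The endpoints $\hat u_0=u_0$ and $\hat u_{M+1}=u_{M+1}$ also count as anchors.

Take two anchors $u_l$ and $u_{l+n}$. Let $t_1<\dots<t_e$ be the extra changepoints between them, so that $e\le Cn$ by (F3). Let $\ell_j-1$ be the distance from $t_j$ to $\{u_0,\dots,u_{M+1},t_1,\dots,t_{j-1}\}$.

Construct $\tilde\eta$ by deleting the $t_j$, moving each intermediate $\hat u_{l'}$ to its site, and giving the intermediate ordinary sites full labels. Exceptions keep their labels. On $I=[\hat u_l,\hat u_{l+n})$, let $\tilde f$ take the successive true levels $\mu^0_{u_l},\dots,\mu^0_{u_{l+n-1}}$, changing at the intermediate sites. Elsewhere let $\tilde f=\hat f$. We compare the four terms of $F$ in turn.

*The fit.* Put $\Delta=\hat f-\tilde f$. The decrease in $J$ is $J(\Delta)+\langle\Delta,\tilde f-\mu^0\rangle_0$. The inner product involves only $O(w)$ times, all near anchors that are sites. There $\Delta=O(\sqrt{\log N/L})$ and $\tilde f-\mu^0=O(\sqrt{\log N})$ by (F2). So the inner product is $o(1)$.

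The sequence $\Delta$ is supported on $I$, and jumps only at sites, at the $\hat u_{l'}$, and at the $t_j$. It thus lies in a space of dimension $O(n)$. Put $\delta=\gamma/3$. With probability tending to one, all such spaces simultaneously satisfy
$$-(1-\delta)J(\Delta)\le\log M+\sum_{j=1}^e\log\ell_j+C'n\log\log N.\tag{14}$$
To see this, apply (9). There are at most $M+1$ choices of $l$, $(2w+1)^{n+1}$ choices of the $\hat u_{l'}$, and $C^n$ allocations of the $t_j$ to gaps between sites. Given its gap and its predecessors, the sum of $1/\ell_j$ over positions of $t_j$ is $O(\log N)$. The failure probability is therefore at most $2\sum_{n\ge1}(\log N)^{(C-C')n}$, which vanishes for large $C'$.

When $e=1$, the term $\log\ell_1$ can be dropped from (14). This is clear if $\ell_1\le\log^5N$. Otherwise $\Delta$ is constant for $\ell_1/2$ steps on either side of $t_1$, with size $O(\sqrt{\log N/\ell_1})$ by (F2).

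Move this jump toward the nearest $u_{l'}$ until its distance has the form $\lfloor(1+\log^{-4}N)^j\rfloor$. It moves at most $2\ell_1/\log^4N$ steps. By Lemma 1(i), $J(\Delta)$ changes by $O(1/\log N)$. Each gap has only $O(\log^5N)$ such positions, so the union bound no longer needs the weight $1/\ell_1$.

*The determinant.* Build $\hat\eta$ from $\tilde\eta$. First move each intermediate change of each component by at most $w$, to a change of that component in $\hat\eta$. This alters $d^*$ by $o(n)$. Then insert the remaining changes in time order.

No insertion lowers $d^*$ by more than a constant. The first insertion at $t_j$ is at least $\ell_j-1-w$ away from all existing changes and from the endpoints. Lemma 3 thus gives
$$d_0(\hat\eta)-d_0(\tilde\eta)\ge\tfrac12\sum_j\log\ell_j-Cn\log\log N.$$

*The prior on the means.* We claim that $R(\tilde\eta,\tilde f)\le R(\hat\eta,\hat f)+Cn$ in each of three cases.

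1. Suppose that $l\ge1$, so that $\hat f_1$ is unchanged. By (F3), each new regime in $I$ contains an interval of length $cL$ that is free of old changepoints and lies more than $w$ from every site. Match it to the old regime containing that interval. Distinct new regimes have distinct matches, since each new boundary has an old change of the same component within $w$. Matched levels differ by $O(\sqrt{\log N/L})$, and unmatched old terms are nonnegative.

2. Suppose that $l=0$ and $n>M/2$. Then $\tilde f_1=0$. If there is no extra changepoint after $u_n$, all levels of $\tilde f$ are bounded by (F2). So $R(\tilde\eta,\tilde f)=O(M)$.

3. Suppose that $l=0$ and $n\le M/2$, again with no extra changepoint after $u_n$. The regimes in $I$ cost $O(n)$. Component $i$ has $m'\ge M/4$ later regimes. By (A2), (A3), and (F2), their levels have sum $\tau=O(\sqrt M+n)$. Replacing $\hat f_{1,i}$ by zero raises their sum of squares by $2\hat f_{1,i}\tau-m'\hat f_{1,i}^2\le\tau^2/m'\le Cn$.

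*The code length.* By Lemma 2(b), $\mathcal L$ decreases by at least $e\log L-Cn$ when $l=0$ and $n=M+1$. By Lemma 2(b) and (c), the same holds for any pair of anchors once all but $o(M)$ sites are known to be anchors.

Whenever these bounds apply, (13) yields
$$e\log L+\tfrac12\sum_{j=1}^e\log\ell_j\le-J(\Delta)+Cn\log\log N.\tag{15}$$
Combining this with (14) and $\ell_j\le CL$ gives
$$\tfrac12(1-\gamma)\,e\log L\le\log M+Cn\log\log N.\tag{16}$$

First take $l=0$ and $n=M+1$. Then (16) gives $e=o(M)$, so all but $o(M)$ sites are anchors.

Next take consecutive anchors with $l\ge1$, and suppose that $e\ge1$. Each ordinary site between them has an extra changepoint in its block, and exceptions are not consecutive. Hence $n\le2e+2$. By (A1), $\log M\le(1-2\gamma)\log L$, so (16) is impossible for $e\ge2$. For $e=1$, (15) and the improved form of (14) give
$$(1-\gamma/3)\log L\le(1-2\gamma)\log L+C\log\log N,$$
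which is also impossible.

Thus no extra changepoint follows the first anchor after $u_0$. The same argument now applies to the remaining pair of consecutive anchors, with $l=0$. ∎

### A.4 Asymptotic behavior of the BMDL at the exceptions

For a given type of exception, let $\beta$ be the hyper-parameter of its true label. This is $b^{(2)}$ in Scenario U, and $\alpha_2$ or $\alpha_3$ in Scenario B.

**Proposition 2.** *There are independent standard normal variables $\zeta_l$ such that, with $Y_l=h_l-\zeta_l^2/2$, the following holds with probability tending to one. The set of recognized exceptions of the given type maximizes*
$$\mathcal G(\mathcal A)=\sum_{l\in\mathcal A}Y_l+\sum_{j=0}^{|\mathcal A|-1}\log\frac{\Lambda(\beta+j)}k\tag{17}$$
*over all subsets $\mathcal A$ of the $k$ exceptions, to within $o(1)$.*

*Proof.* Fix the times $\hat u_l$ of Theorem 1. Let $\eta$ range over configurations on these times in which ordinary sites have the full label and exceptions have either the true or the full label. Let $\bar\mu$ be $\mu^0$ with its jumps moved to the $\hat u_l$. Write $f=\bar\mu+\sum_ry_r\mathbf 1_r$, where $\mathbf 1_r$ indicates regime $r$ of some component, first regimes included. Then
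$$J(f-\mu^0)+R(\eta,f)=J(\bar\mu-\mu^0)+R(\eta,\bar\mu)-\mathbf b'y+\tfrac12y'\mathbf Hy.$$

For a regime of component $i$ on which $\bar\mu$ has level $\bar\mu_r$,
$$\mathbf b_r=\langle\epsilon,\mathbf 1_r\rangle_0-\langle\bar\mu-\mu^0,\mathbf 1_r\rangle_0-\frac{\bar\mu_r}{\nu\Sigma^0_{ii}}=\langle\epsilon,\mathbf 1_r\rangle_0+O(\log N).$$
First regimes have an additional term, which is $O(\sqrt M)$ by (A2) and (A3). In particular, $\|\mathbf b\|_\infty=O(\sqrt{L\log N})$.

Call the stretches obtained by cutting at the ordinary sites *cells*. For regimes of components $i$ and $i'$, let $\mathbf H_0$ have entry $(\Xi^{-1})_{ii'}$ times the length of their overlap, measured between true sites. This matrix is block diagonal by cells. Its blocks have size at most four and eigenvalues of exact order $L$.

The absolute entries of $\mathbf H-\mathbf H_0$ sum to $O(M\log N)=o(L)$. Hence both inverses have maximum absolute row sum $O(1/L)$, and
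$$\mathbf b'(\mathbf H_0^{-1}-\mathbf H^{-1})\mathbf b=(\mathbf H^{-1}\mathbf b)'(\mathbf H-\mathbf H_0)\mathbf H_0^{-1}\mathbf b=O(M\log^2N/L)=o(1).$$
Dropping the additional first-regime terms costs $O(\sqrt{M\log N/L})=o(1)$.

The matrix in $d_0$ is $\mathbf H$ without its first-regime rows and columns. Replacing it by the same part of $\mathbf H_0$ changes the log determinant by $O(M\log N/L)=o(1)$. So $F(\eta)-\mathcal L(\eta)$ is a constant plus a sum over cells, up to $o(1)$. Only the cells containing an exception vary with $\eta$, and each contains exactly one.

Consider the cell of an exception $u_l$, with gaps of lengths $\ell_-$ and $\ell_+$. Let $\bar y_\pm$ be $\Pi^{-1}$ times the average of $Z_t$ over each gap. These are independent $\mathrm N(0,\Xi/\ell_\pm)$ vectors. Under the full label, the two parts of $\mathbf b$ equal $\ell_\pm\Xi^{-1}\bar y_\pm+O(\log N)$. Dropping such remainders, under either label, costs $O(\sqrt{M/L}\,\log^{3/2}N)=o(1)$ over all these cells. The cell's quadratic becomes
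$$\sum_\pm\tfrac12\ell_\pm(y_\pm-\bar y_\pm)'\Xi^{-1}(y_\pm-\bar y_\pm)+\text{const}.$$

The true label imposes the single constraint $y_{-,i}=y_{+,i}$, where $i$ is the component that does not shift. This has three effects.

- It raises the minimum by $\zeta_l^2/2$, where $\zeta_l=(\bar y_{+,i}-\bar y_{-,i})/\sqrt{V_l}$.
- It multiplies the block's determinant by $V_l$, by the Schur complement formula.
- It removes $\frac12\log(\nu\Sigma^0_{ii})$ from $\frac12\log|\Omega|$, and $(\mu^0_{u_l,i})^2/(2\nu\Sigma^0_{ii})$ from $R(\eta,\bar\mu)$.

By (7), recognizing $u_l$ therefore lowers $F-\mathcal L$ by $\frac12\log L+Y_l$. The $\zeta_l$ are independent because they use disjoint gaps.

Finally, the $(j+1)$st recognized exception of a given type raises $\mathcal L$ by
$$\log\frac{K+o(\sqrt M)}{\beta+j}=\log\frac K{\beta+j}+o(M^{-1/2}).$$
By (A3), these errors sum to $o(1)$. Since $\sqrt L/K=\Lambda/k$, $F(\eta)$ is a constant minus the sum of (17) over types, up to $o(1)$. The result follows from (13). ∎

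### A.5 Proofs of Theorems 2, 3, and 4

*Proof of Theorem 2.* Since $Y_l\le C$, a set of size $j\ge1$ has $\mathcal G\le j\{C+\log(\Lambda j/k)\}$, whereas $\mathcal G(\emptyset)=0$. So there is $c_0>0$ such that, with probability tending to one,
$$\hat k=0\qquad\text{or}\qquad\hat k>c_0k/\Lambda.\tag{18}$$
This proves part 1.

The numbers $\log\{(\beta+j)/k\}$, for $0\le j<k$, increase in $j$. Their average is at least $-C$, because $k!\ge(k/e)^k$. Hence the set $\mathcal A_*$ of all $k$ exceptions satisfies
$$\mathcal G(\mathcal A_*)-\mathcal G(\mathcal A)\ge\sum_{l\notin\mathcal A}(\log\Lambda-C-\zeta_l^2/2).\tag{19}$$
It follows that $(k-\hat k)(\log\Lambda-C)\le\frac12\sum_l\zeta_l^2+o(1)=O_P(k)$. This proves part 2.

For part 3, enlarge $C$. By (19), $\max_l\zeta_l^2/2\le\log\Lambda-C$ implies $\hat k=k$. Conversely, removing one element of $\mathcal A_*$ shows that $\hat k=k$ implies $\max_l\zeta_l^2/2\le\log\Lambda+C$.

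Now $P(\zeta^2/2>y)\sim e^{-y}/\sqrt{\pi y}$ as $y\to\infty$. Put $\kappa=k/\Lambda\asymp\sqrt{M^3/N}$. Then $P(\hat k=k)\to1$ exactly when
$$\Lambda\to\infty\qquad\text{and}\qquad\kappa^2=o(\log\Lambda).$$
If $\kappa^2=o\{\log(1+k)\}$, then $\Lambda/\sqrt k\to\infty$, and both conditions hold. If instead $\kappa^2\ge c\log(1+k)$ along a subsequence, then $\Lambda\le Ck$ and $\log\Lambda\le C\kappa^2$ there, so they cannot both hold. ∎

*Proof of Theorem 3.* Let $q_Y$ be the decreasing quantile function of $Y$. The empirical law of the $Y_l$ converges in probability to that of $Y$, and its second moments are bounded in probability. So the quantile functions converge in $L^1$. By Stirling's formula,
$$\max_{0\le j\le k}\Big|\frac1k\max_{|\mathcal A|=j}\mathcal G(\mathcal A)-\Psi(j/k)\Big|\xrightarrow{P}0,\qquad\Psi(x)=\int_0^xq_Y+x\log\frac{\lambda x}e.$$
Since $\Psi$ is continuous on $[0,1]$, $\hat k/k$ approaches its set of maximizers.

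For $x>0$,
$$\Psi(x)=\max_y\Big\{\int_0^x(q_Y-y)-\frac{e^{-y}}\lambda\Big\}.$$
The law of $Y$ has no atoms. For fixed $y$, the expression in braces is therefore uniquely maximized at $x=P(Y>y)$, with value
$$\psi(y)=E(Y-y)_+-e^{-y}/\lambda.$$

If $\lambda<\lambda_c$, then $\psi<0$ everywhere. Hence $\Psi(x)<0=\Psi(0)$ for all $x>0$, and $\hat k/k\to0$. By (18), $P(\hat k=0)\to1$.

If $\lambda>\lambda_c$, then $\max\Psi=\max\psi>0$. Every maximizer of $\Psi$ equals $P(Y>y)$ for some maximizer $y$ of $\psi$. At such a point, $\psi'(y)=0$ gives $e^{-y}/\lambda=P(Y>y)$. Positivity of $\psi(y)$ then gives $E(Y-y\mid Y>y)>1$, so $y<\operatorname{ess\,sup}h-1$. This proves part 2.

For constant $h$, only $y<h$ matters. Put $y=h-z^2/2$ and
$$\rho(z)=E(Y-y)_+=\tfrac12(z^2-1)x(z)+z\varphi(z),\qquad\rho'(z)=zx(z).$$
Since $\rho\le z^2x/2$ and $2z\varphi\le x$, one has $(\rho/x)'\ge z/2$. So $\rho/x$ increases from zero to infinity. The function $e^{-z^2/2}\rho(z)$ is thus maximized at the unique root of $\rho=x$, which is $z_c$. This evaluates (8).

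The derivative of $\psi(h-z^2/2)$ has the sign of $\lambda e^hx(z)e^{-z^2/2}-1$. The function $x(z)e^{-z^2/2}$ is strictly log-concave and vanishes at zero and infinity. For $\lambda>\lambda_c$, the unique maximizer is therefore the larger root $z_\lambda$.

The maximum value is $\rho(z_\lambda)-x(z_\lambda)>0$, so $z_\lambda>z_c$. This value tends to zero as $\lambda\downarrow\lambda_c$, and hence $z_\lambda\to z_c$. ∎

*Proof of Theorem 4.* The proof of Theorem 1 uses only Lemma 2 and the fact that moving a changepoint between undocumented times preserves $\mathcal L$. It therefore applies to fixed-share priors.

In the last step of Proposition 2, each recognized exception now changes $\mathcal L$ by a constant. So (17) is replaced by
$$\sum_{l\in\mathcal A}\big\{\tfrac12\log L-\zeta_l^2/2+O(1)\big\}.$$
By (A3), $\max_l\zeta_l^2/2\le\frac12\log M+O_P(1)$, and $L/M\to\infty$ by (A1). With probability tending to one, every summand exceeds one, and every exception is recognized. ∎
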